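# The Price of Rank Estimation in Sparse Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse tensor response regression represents its coefficient as a sum of $K$ rank-one tensors with $s$-sparse factors in $\mathbb R^d$. Its theory takes $K$ as known, and Sun and Li (2017) left the theory of estimating $K$ open. We ask how far the coefficient must be from lower rank for its rank to be recoverable from $n$ samples. For matrix rank, the required squared distance is the estimation error of a single component, whatever the value of $K$. We show that this principle fails for tensors by the largest possible factor. The minimax squared separation has order $Ks\log(ed/s)/n$, which is the error bound for all $K$ components together. This holds in high-dimensional sparse regimes, and for the ordinary CP model with $K$ proportional to $d$. The lower bound persists when the rank is known to be $K$ or $K+1$ and the decomposition is unique. A modification of BIC attains the rate with no identifiability, incoherence or boundedness condition. BIC itself can miss the rank with probability tending to one at arbitrarily large signal strength.

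# 1 Introduction

This article concerns the number of components in a regression with a tensor response. In a neuroimaging study, each sparse rank-one component of the coefficient describes a group of voxels, or a subnetwork, that responds to a covariate. The rank counts these effects, and it must be supplied before the model can be fitted. Sun and Li (2017) introduced the model under the name STORE. They selected the rank by a BIC-type criterion, proved their error bound for a known rank, and named the theory of rank estimation as a problem for future work. We give a minimax theory for this problem.

## 1.1 Our proposal

A rank can be recovered only if the coefficient is separated from all tensors of smaller rank. Let $\rho_K$ be the least Frobenius separation that allows ranks $K$ and $K+1$ to be told apart.

Two familiar cases suggest an answer. For ordinary $d\times d$ matrices, Weyl's inequality shows that thresholding singular values gives $\rho_K^2\lesssim d/n$. For $s=1$, the rank is the number of nonzero entries, and thresholding entries gives $\rho_K^2\lesssim \log(ed)/n$. Neither bound involves $K$. One therefore expects $\rho_K^2\asymp s\log(ed/s)/n$, the cost of one component. A criterion that charges a fixed amount per component rests on the same expectation.

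We prove instead that, for responses of fixed order $m\ge3$ and $K_0\le K<s\le d$,

$$
\frac{Ks}{n}\log\Big(1+\frac{\sqrt{Kd}}{s}\Big)\ \lesssim\ \rho_K^2\ \lesssim\ \frac{Ks}{n}\log\frac{ed}{s},
$$

where $K_0$ is an absolute constant. The two sides agree when $s\le d^{1/2-\epsilon}$, and also when $K\asymp s$. In particular, for ordinary $d\times d\times d$ tensors of rank about $d/2$, the squared separation is of order $d^2/n$ rather than $d/n$. A second lower bound covers $K\ge s$ and matrix responses with sparse factors.

The reason is that one tensor can have two very different decompositions, of lengths $K$ and $K+1$. We construct a tensor whose longer decomposition absorbs on the order of $K$ additional weak components without gaining a term. No nearby tensor of rank $K$ can approximate all these components. Yet a suitable random tensor of rank $K$ produces almost the same distribution of data.

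## 1.2 Related works and our contributions

The first related line of work selects a rank or a sparsity level. Bunea, She and Wegkamp (2011) recover matrix rank when the smallest singular value exceeds the operator norm of the noise. Carpentier and Verzelen (2019) determine separation rates for testing the sparsity of a vector, and our formulation is modelled on theirs. Han, Chen and Zhang (2022) estimate Tucker ranks, which are ranks of matrices. CP rank in regression is commonly chosen by BIC (Zhou, Li and Zhu, 2013; Sun and Li, 2017), and the recent SIRI method (arXiv:2612.45913) uses stability across random initializations. We know of no earlier minimax separation rate for CP rank with growing $K$.

The second line concerns the geometry of tensor rank. Tensors of rank at most $K$ do not form a closed set (de Silva and Lim, 2008), so a lower bound on the distance to them must allow for diverging components. We use the commutators of Strassen (1983). We also adapt an idea of Koiran (2024), who recovers a commuting extension by intersecting ranges of commutators. Our example is built at the classical identifiability boundary of factor analysis, with $2r+1$ variables and $r$ factors (Anderson and Rubin, 1956).

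The third line bounds the complexity of low-rank models without conditioning assumptions, through sign patterns (Srebro, Alon and Jaakkola, 2004) or covering numbers (Zhang and Kileel, 2023). Our upper bound uses these established techniques. Our main contribution is the lower bound, together with the local description of rank-$K$ tensors that proves it.

## 1.3 Notations and structure

We write $\circ$ for the outer product, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $e_j$ for the standard basis vectors. Total variation distance is denoted by $\mathrm{TV}$. The slice of a third-order tensor $\mathcal T=\sum_k a_k\circ b_k\circ c_k$ in direction $x$ is the matrix $\mathcal T(x)=\sum_k\langle a_k,x\rangle b_kc_k^\top$. Constants $c,C$ are positive and absolute, and $C_m$ depends only on $m$.

Section 2 states the model, Section 3 defines the estimator, and Section 4 gives the results. All proofs are in the appendix.

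# 2 Model

We observe

$$
\mathcal Y_i=x_i\mathcal B^*+\mathcal E_i\in(\mathbb R^d)^{\otimes m},\qquad i=1,\dots,n,\tag{1}
$$

where the predictor is a fixed scalar, such as a group contrast, scaled so that $\sum_ix_i^2=n$. For $1\le s\le d$, put $\Theta_0=\{0\}$ and

$$
\Theta_K=\Big\{\sum_{k=1}^K\beta_{k,1}\circ\cdots\circ\beta_{k,m}:\ \|\beta_{k,j}\|_0\le s\Big\}.
$$

Weights are absorbed into the factors and are unrestricted. Define

$$
\operatorname{rank}_s(\mathcal B)=\min\{K:\mathcal B\in\Theta_K\},\qquad
\operatorname{gap}(\mathcal B)=\operatorname{dist}\big(\mathcal B,\Theta_{\operatorname{rank}_s(\mathcal B)-1}\big)\quad(\mathcal B\neq0).
$$

The case $s=d$ gives ordinary CP rank.

Suppose the errors have independent standard Gaussian entries. For $K\ge1$, the *minimax separation* $\rho_K$ is the infimum of those $\rho$ for which some estimator $\widehat K$ satisfies

$$
\mathbb P\{\widehat K\ne\operatorname{rank}_s(\mathcal B^*)\}\le\tfrac14
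\quad\text{whenever }\operatorname{rank}_s(\mathcal B^*)\in\{K,K+1\}\text{ and }\operatorname{gap}(\mathcal B^*)\ge\rho .
$$

# 3 Estimation

## 3.1 Selection rule

Let $\mathrm{RSS}_k=\inf_{\mathcal B\in\Theta_k}\sum_i\|\mathcal Y_i-x_i\mathcal B\|^2$. An information criterion minimizes $\mathrm{RSS}_k+\lambda k$. We use its minimum value as a threshold, and take the smallest rank whose unpenalized fit reaches it:

$$
\widehat K=\min\Big\{k\ge0:\ \mathrm{RSS}_k\le\min_{k'\ge0}\big(\mathrm{RSS}_{k'}+\lambda k'\big)\Big\}.\tag{2}
$$

The rule does not need the infima to be attained. It does need their global values, and we make no claim that it runs in polynomial time.

## 3.2 Tuning parameter selection

Put $\psi=s\log(ed/s)$. We take $\lambda=2C_m\psi$, where $C_m$ is the constant in Lemma 1. For comparison, the criterion of Sun and Li corresponds to $\lambda=ms\log(nd^m)$ when the variance is known and each factor has $s$ nonzero entries.

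# 4 Theory

## 4.1 Assumptions

The upper bound uses the first assumption, and the negative results use its Gaussian special case.

**Assumption 1.** The errors are independent, and $\mathbb E\exp\langle\mathcal A,\mathcal E_i\rangle\le\exp(\|\mathcal A\|^2/2)$ for every tensor $\mathcal A$.

**Assumption 2.** All entries of all errors are independent standard Gaussian variables.

Assumption 1 permits dependence within an image, including symmetric errors.

## 4.2 Main results

**Theorem 1.** *Suppose Assumption 1 holds, and let $K=\operatorname{rank}_s(\mathcal B^*)$ be arbitrary. With probability at least $1-e^{-3\psi}$, the estimator (2) satisfies*

$$
\widehat K\le K\qquad\text{and}\qquad \operatorname{dist}^2(\mathcal B^*,\Theta_{\widehat K})\le 6\lambda K/n .
$$

*On this event, $\widehat K=K$ whenever $\operatorname{gap}^2(\mathcal B^*)>6\lambda K/n$.*

The next theorem shows that the factor $K$ is a feature of the problem.

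**Theorem 2.** *Suppose Assumption 2 holds, $m\ge3$, and $K_0\le K<s\le d$, where $K_0$ is an absolute constant. There are finitely supported priors $\pi_0$ on $\Theta_K$ and $\pi_1$ on $\Theta_{K+1}$ with the following properties.*

1. *The laws of the data under the two priors are within $1/5$ in total variation.*
2. *For $j=0,1$, every tensor in the support of $\pi_j$ has squared distance at least*
$$
c\,\frac{Ks}{n}\log\Big(1+\frac{\sqrt{Kd}}{s}\Big)\tag{3}
$$
*from every tensor of CP rank less than $K+j$, sparse or not.*
3. *Each of these tensors has linearly independent factors in each of its first three modes.*

*Consequently, $\rho_K^2$ is at least (3).*

By property 3 and Kruskal (1977), all these decompositions are unique. So the identifiability assumed by Sun and Li does not remove the factor $K$. By property 2, neither does relaxing the cardinality constraint. The examples are badly conditioned, and they do not exclude better rates under quantitative incoherence.

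## 4.3 Matrix response and large rank

With a cardinality constraint, the same phenomenon appears for matrices, and for $K$ much larger than $s$.

**Theorem 3.** *Suppose Assumption 2 holds, $m\ge2$, $K\ge1$, $s$ is even, and $d\ge2Ks$. Then*

$$
\rho_K^2\ge c\,\frac{Ks}{n}\log\Big(1+\sqrt{\frac{d}{Ks^2}}\Big).
$$

**Corollary 1.** *Fix $m$ and $\epsilon\in(0,1/2)$. Up to constants depending only on $m$ and $\epsilon$,*

$$
\rho_K^2\asymp\frac{Ks\log(ed/s)}{n}
$$

*in each of the following regimes:*

- *$m\ge3$ and $K_0\le K<s\le d^{1/2-\epsilon}$;*
- *$m\ge3$ and $\max(K_0,\epsilon s)\le K<s\le d$;*
- *$m\ge2$, $s$ is even, and $2Ks^2\le d^{1-\epsilon}$.*

These regimes do not cover all parameter values. For dense tensors with $K_0\le K\ll d$, we obtain only $K^{3/2}d^{1/2}\lesssim n\rho_K^2\lesssim Kd$. This rules out the matrix rate once $K\gg d^{1/3}$, but leaves the exact order open. We have not optimized $K_0$, which is very large.

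## 4.4 Inconsistency of BIC

**Theorem 4.** *Suppose Assumption 2 holds and $m=2$. Fix $K\ge1$ and an even $s\ge16$. There is a fixed matrix $\mathcal C$, padded with zeros as $d$ grows, such that $\operatorname{rank}_s(\mathcal C)=K$ and the following holds. If $\sqrt n\,\mathcal B^*=\Lambda\mathcal C$ with any $\Lambda\ge d^2$, then*

$$
\mathbb P\Big\{\mathrm{RSS}_K-\mathrm{RSS}_{K+1}>\tfrac14Ks\log d\Big\}\to1\qquad\text{as }d\to\infty .
$$

Thus every criterion $\mathrm{RSS}_k+\lambda k$ with $\lambda\le\frac14Ks\log d$ prefers $K+1$ to the true rank with probability tending to one. This includes the BIC value $\lambda=2s\log(nd^2)$ when $n\le d$ and $K\ge24$. The statement concerns exact least squares with the cardinality fixed at $s$.

# Appendix

Section A1 states the lemmas, Section A2 proves the theorems, and Section A3 proves the lemmas and the corollary.

Put $\mathcal Y=n^{-1/2}\sum_ix_i\mathcal Y_i=\sqrt n\,\mathcal B^*+\mathcal G$. The noise $\mathcal G$ satisfies the same assumption as one $\mathcal E_i$, and $\mathcal Y$ is sufficient under Assumption 2. Each $\Theta_k$ is a cone, so $\mathrm{RSS}_k$ equals $\operatorname{dist}^2(\mathcal Y,\Theta_k)$ plus a term free of $k$. We may therefore take $n=1$ and $x_1=1$ throughout.

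It also suffices to prove Theorem 2 for $m=3$ and Theorem 3 for $m=2$. For larger $m$, append the factor $e_1$ in each extra mode. Restricting a competitor to that slice increases neither its rank nor its distance, and the other entries of $\mathcal Y$ are pure noise.

## A1 Auxiliary lemmas

**Lemma 1.** *Let $\eta_k=\sup\{|\langle\mathcal G,\mathcal A\rangle|:\mathcal A\in\Theta_k,\ \|\mathcal A\|=1\}$. Under Assumption 1, with probability at least $1-e^{-3\psi}$, we have $\eta_k^2\le C_mk\psi$ for all $k\ge1$.*

We next define the tensor with two decompositions. For positive integers $r$ and $\ell$, put

$$
N=2r+1,\qquad M=N+\ell,\qquad K=M+r .
$$

Let the columns of $U\in\mathbb R^{N\times r}$ be an orthonormal basis of $\{(\varphi(1),\dots,\varphi(N)):\deg\varphi<r\}$, where $\varphi$ ranges over real polynomials. On $\mathbb R^M=\mathbb R^N\oplus\mathbb R^\ell$, define the orthogonal projections

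$$
\Pi=UU^\top\oplus0,\qquad \Pi_1=(I_N-UU^\top)\oplus0,\qquad \Pi_0=0\oplus I_\ell .
$$

Their ranks are $r$, $r+1$ and $\ell$. For $d\ge N+2$, define $\mathcal T\in\mathbb R^{d\times M\times M}$ by

$$
\mathcal T=\sum_{j=1}^Ne_j\circ e_j\circ e_j+e_{N+1}\circ\Pi+e_{N+2}\circ\Pi_0 .\tag{A1}
$$

It can also be written as

$$
\mathcal T=\sum_{j=1}^N(e_j+e_{N+1})\circ e_j\circ e_j-e_{N+1}\circ\Pi_1+e_{N+2}\circ\Pi_0 .\tag{A2}
$$

These give decompositions of lengths $K$ and $K+1$. Call an index $i>N+2$ of the first mode *unused*.

**Lemma 2.** *(a) The tensor $\mathcal T$ is not a limit of tensors of CP rank at most $K-1$.*

*(b) Suppose $\Lambda_\nu\to\infty$, each $\mathcal S_\nu$ has CP rank at most $K$, and $\mathcal S_\nu-\Lambda_\nu\mathcal T\to\mathcal H'$. Then, for all unused $i$,*

$$
\mathcal H'(e_i)=(D_i+US_iU^\top)\oplus A_i ,
$$

*where $D_i$ is diagonal, $S_i\in\mathbb R^{r\times r}$, and the matrices $A_i\in\mathbb R^{\ell\times\ell}$ span a space of dimension at most $\ell$.*

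The next lemma shows how a projection absorbs additional components.

**Lemma 3.** *Let $\Pi'$ be an orthogonal projection of rank $\ell'$. Let $\tilde u_k,\tilde v_k$, $k\le f$, lie in its range, with $\tilde v_k^\top\tilde u_l=1(k=l)$. For any vectors $w,h_1,\dots,h_f$, the tensor $w\circ\Pi'+\sum_kh_k\circ\tilde u_k\circ\tilde v_k$ is a sum of $\ell'$ rank-one terms, each with first factor $w$ or some $w+h_k$.*

The absorbed components will be random. Fix positive integers $a,b,q$. Let $h\in\mathbb R^{ab}$ consist of $a$ independent blocks, each uniform on $\{\pm e_1,\dots,\pm e_b\}$. Let $u,v$ be uniform on $\{\pm q^{-1/2}\}^q$, with $h,u,v$ independent. Using independent copies of $(h,u,v)$, put

$$
\mathcal H(f,\mu)=\mu\sum_{k=1}^fh_k\circ u_k\circ v_k .
$$

**Lemma 4.** *Define $t>0$ by $\cosh t=1+bq/a$, and let $\mu^2=\theta t$ with $\theta\le1/4$. If $\mathcal G$ is an independent standard Gaussian tensor of size $ab\times q\times q$, then*

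$$
\mathrm{TV}\Big(\mathcal H(f,\mu)+\mathcal G,\ \sqrt{1+f\mu^2/(bq^2)}\;\mathcal G\Big)\le 9\theta^2f/q .
$$

**Lemma 5.** *Suppose $1600\ell\le f\le\min(ab,q^2/2)$. Let $\mathbb D$ be a fixed space of $q\times q$ matrices of dimension at most $N$, and let $\mathcal H=\mathcal H(f,\mu)$. With probability at least $0.97-(128+8N)/q^2$, every space $\mathbb A$ of $q\times q$ matrices of dimension at most $\ell$ satisfies*

$$
\sum_{i=1}^{ab}\operatorname{dist}^2\big(\mathcal H(e_i),\mathbb D+\mathbb A\big)\ge fa\mu^2/2 .
$$

Finally, we define the matrix used in Theorems 3 and 4. Let $s$ be even, and let $I_0,\dots,I_K$ be disjoint sets of $s/2$ rows each. Call all other rows *unused*. Put $v_0=e_1$, $v_k=e_{k+1}-e_k$ for $0<k<K$, and $v_K=-e_K$. Define

$$
\mathcal C=\sum_{k=1}^K(1_{I_{k-1}}-1_{I_k})\,e_k^\top=\sum_{k=0}^K1_{I_k}v_k^\top .\tag{A3}
$$

This matrix lies in $\Theta_K$ and has matrix rank $K$.

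**Lemma 6.** *There is $\delta>0$, depending only on $K$ and $s$, such that every $\mathcal S\in\Theta_K$ with $\|\mathcal S-\mathcal C\|\le\delta$ vanishes on the unused rows.*

We will use two elementary inequalities: $\operatorname{arcosh}(1+x)\ge\log(1+\sqrt x)$, and $\log(1+cx)\ge c\log(1+x)$, for $x\ge0$ and $0<c\le1$.

## A2 Proofs of the theorems

### A2.1 Proof of Theorem 1

Work on the event of Lemma 1, and set $\eta_0=0$. If $\mathcal A\in\Theta_k$, then $\mathcal A-\mathcal B^*\in\Theta_{K+k}$. Hence

$$
\|\mathcal Y-\mathcal A\|^2-\|\mathcal G\|^2\ge\|\mathcal A-\mathcal B^*\|^2-2\eta_{K+k}\|\mathcal A-\mathcal B^*\| .\tag{A4}
$$

We also have $\mathrm{RSS}_K\le\|\mathcal G\|^2$. For $k>K$, (A4) gives $\mathrm{RSS}_K-\mathrm{RSS}_k\le\eta_{K+k}^2\le\lambda k$. For $k\le K$, we have $\mathrm{RSS}_K\le\mathrm{RSS}_k$. So $K$ meets the condition in (2), and $\widehat K\le K$.

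Next, (2) gives $\mathrm{RSS}_{\widehat K}\le\|\mathcal G\|^2+\lambda K$. For $k=\widehat K$, the right side of (A4) is at least $\frac12\|\mathcal A-\mathcal B^*\|^2-2\lambda K$. Taking the infimum over $\mathcal A\in\Theta_{\widehat K}$ proves the distance bound. If $\widehat K<K$, this distance is at least $\operatorname{gap}(\mathcal B^*)$, which proves the last assertion. □

### A2.2 Proof of Theorem 2

**Step 1: Parameters.** Put $q=\lfloor K/51200\rfloor$, $f_0=q$ and $f_1=6400q\le K/8$. Choose $\ell\in\{3q,3q+1,3q+2\}$ so that $K=3r+1+\ell$ for an integer $r$. For $K_0$ large, we have

$$
2q+f_0\le\ell\le4q,\qquad 2q+f_1\le r,\qquad q+M\le K .
$$

Since $N\le2K/3$, the number $d'$ of unused indices is at least $d/4$. Put $a=\lfloor s/8\rfloor$ and $b=\lfloor d'/a\rfloor$. Then $ab\ge d/8\ge f_1$ and $b\ge d/s$.

With $t$ as in Lemma 4, define $\mu_0$ and $\mu_1$ by

$$
f_0\mu_0^2=f_1\mu_1^2=qt/20 .
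$$

Let $\mathcal H_j=\mathcal H(f_j,\mu_j)$. Place it on $ab$ unused indices in the first mode, and on the first $q$ indices in the other two modes. Put $\Delta=aqt/40$. Since $a\ge s/16$, $q\ge cK$ and $bq/a\ge cKd/s^2$, we have

$$
\Delta\ge cKs\log\big(1+\sqrt{Kd}/s\big).\tag{A5}
$$

**Step 2: Tensors of ranks $K$ and $K+1$.** For $j=0,1$, fix an orthonormal basis $(g_i^j)$ of the range of $\Pi_j$. Define linear maps $L_2,L_3:\mathbb R^M\to\mathbb R^q$ by

$$
L_2g_i^j=e_i,\qquad L_3g_{q+i}^j=e_i\qquad(i\le q,\ j=0,1).
$$

Each map is zero on the remaining basis vectors and on the range of $\Pi$. Lift the factors of $\mathcal H_j$ to

$$
\tilde u_k=\sum_{i\le q}u_{k,i}\,g_i^j+g_{2q+k}^j,\qquad
\tilde v_k=\sum_{i\le q}v_{k,i}\,g_{q+i}^j+g_{2q+k}^j ,
$$

and set $\widetilde{\mathcal H}_j=\mu_j\sum_kh_k\circ\tilde u_k\circ\tilde v_k$. We have $L_2\tilde u_k=u_k$, $L_3\tilde v_k=v_k$, and $\tilde v_k^\top\tilde u_l=1(k=l)$.

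Apply Lemma 3 to the term containing $\Pi_0$ in (A1) when $j=0$, and to the term containing $\Pi_1$ in (A2) when $j=1$. For every $\Lambda$, it shows that $\Lambda\mathcal T+\widetilde{\mathcal H}_j$ is a sum of $K+j$ rank-one terms. Each first factor has at most $a+1$ nonzero entries.

For $\varepsilon>0$, let $F_\varepsilon$ apply the injective map $w\mapsto(L_2w,\varepsilon w)$ in mode 2 and the injective map $w\mapsto(L_3w,\varepsilon w)$ in mode 3. We regard both maps as taking values in the first $q+M$ coordinates of $\mathbb R^d$. Define

$$
\mathcal B_j=F_\varepsilon\big(\Lambda\mathcal T+\widetilde{\mathcal H}_j\big).
$$

Since $q+M\le K<s$, we have $\mathcal B_j\in\Theta_{K+j}$.

**Step 3: The data do not distinguish the two cases.** Because $f_0\mu_0^2=f_1\mu_1^2$, Lemma 4 compares $\mathcal H_0+\mathcal G$ and $\mathcal H_1+\mathcal G$ with the same Gaussian law. Therefore

$$
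\mathrm{TV}(\mathcal H_0+\mathcal G,\ \mathcal H_1+\mathcal G)\le\frac9{400}\Big(1+\frac1{6400}\Big)<0.03 .
$$

The tensors $\widetilde{\mathcal H}_j$ take finitely many values, and $F_\varepsilon\widetilde{\mathcal H}_j\to\mathcal H_j$ as $\varepsilon\to0$. The common shift $\Lambda F_\varepsilon\mathcal T$ does not affect total variation. We can thus fix $\varepsilon>0$ so that $\mathrm{TV}(\mathcal B_0+\mathcal G,\mathcal B_1+\mathcal G)\le0.05$ for every $\Lambda$.

Let $\mathbb D=\{L_2(D\oplus0)L_3^\top:D\text{ diagonal}\}$. For $K_0$ large, Lemma 5 applies to $\mathcal H_1$, and its event has probability at least $0.95$ because $N\le K\le Cq$. Condition $\mathcal B_1$ on this event. The total variation distance is then at most $0.1$.

**Step 4: Separation.** The map $F_\varepsilon$ has a left inverse acting mode by mode. So Lemma 2(a) implies that $F_\varepsilon\mathcal T$ has positive distance from the tensors of CP rank at most $K-1$. The distance from $\mathcal B_0$ to this cone therefore tends to infinity with $\Lambda$.

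Now fix a realization of $\widetilde{\mathcal H}_1$ in the event of Step 3. We claim that

$$
\liminf_{\Lambda\to\infty}\ \operatorname{dist}^2\big(\mathcal B_1,\{\text{CP rank}\le K\}\big)\ge\Delta .\tag{A6}
$$

We may assume that the left side is finite. Take $\Lambda_\nu\to\infty$ and competitors of CP rank at most $K$ whose squared distances converge to it.

Orthogonal projection in modes 2 and 3 onto the ranges of the two embeddings fixes $\mathcal B_1$. It increases neither rank nor distance. We may therefore write the competitors as $F_\varepsilon\mathcal S_\nu$, where $\mathcal S_\nu$ has CP rank at most $K$. Since $F_\varepsilon$ is injective, $\mathcal S_\nu-\Lambda_\nu\mathcal T$ is bounded. Along a subsequence it converges to some $\mathcal H'$.

For unused $i$, the leading $q\times q$ block of $\mathcal B_1(e_i)$ is $\mathcal H_1(e_i)$. The same block of the competitor converges to $L_2\mathcal H'(e_i)L_3^\top$. By Lemma 2(b) and $L_2\Pi=0$, these limits lie in $\mathbb D+\mathbb A$ for a single space $\mathbb A$ of dimension at most $\ell$. By Lemma 5, these blocks alone contribute at least $f_1a\mu_1^2/2=\Delta$ to the squared distance. This proves (A6).

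There are finitely many realizations. So one large $\Lambda$ makes every required squared distance, for both $j=0$ and $j=1$, exceed $\Delta/2$.

**Step 5: Independence of the factors.** In each realization of $\mathcal B_j$, add $\zeta e_k$ to each of the three factors of the $k$th term. First factors then have at most $a+2\le s$ nonzero entries. The other factors are supported on the first $K+1\le s$ coordinates.

The leading $(K+j)\times(K+j)$ minor of each factor matrix is a monic polynomial in $\zeta$. It is therefore nonzero for all sufficiently small $\zeta>0$. For such $\zeta$, continuity keeps the squared distances above $\Delta/2$ and the total variation below $1/5$. Together with (A5), this proves properties 1–3.

Under $\pi_j$, the sparse rank is exactly $K+j$. For any estimator, the two average error probabilities sum to at least $4/5$. One of them exceeds $1/4$, and the bound on $\rho_K$ follows. □

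### A2.3 Proof of Theorem 3

Put $a=s/2$. There are $d'\ge d/2$ unused rows, so $b=\lfloor d'/a\rfloor\ge d/(2s)$. The vectors $\bar v_k=v_k/\|v_k\|$ with $k$ even are orthonormal. Their number $f$ lies between $K/2$ and $K$. Take independent copies $h_k$ of $h$ on the unused rows, and set

$$
\mathcal B_0=\Lambda\mathcal C,\qquad
\mathcal B_1=\Lambda\mathcal C+\mathcal H,\qquad
\mathcal H=\mu\sum_{k\text{ even}}h_k\bar v_k^\top,\qquad
\cosh\mu^2=1+\frac b{30af}.
$$

The second decomposition in (A3) shows that $\mathcal B_1\in\Theta_{K+1}$. Since $\mathcal C$ has matrix rank $K$, the gap of $\mathcal B_0$ tends to infinity with $\Lambda$.

For large $\Lambda$, Lemma 6 shows that any member of $\Theta_K$ within distance $\|\mathcal H\|$ of $\mathcal B_1$ vanishes on the unused rows. Hence $\mathcal B_1$ has sparse rank $K+1$, and

$$
\operatorname{gap}^2(\mathcal B_1)\ge\|\mathcal H\|^2=af\mu^2\ge cKs\log\big(1+\sqrt{d/(Ks^2)}\big).
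$$

Let $\mathcal H'$ be an independent copy of $\mathcal H$. The chi-squared divergence of the law of $\mathcal B_1+\mathcal G$ from that of $\mathcal B_0+\mathcal G$ satisfies

$$
1+\chi^2=\mathbb E e^{\langle\mathcal H,\mathcal H'\rangle}=\Big(1+\frac{\cosh\mu^2-1}{b}\Big)^{af}\le e^{1/30}.
$$

Thus $\mathrm{TV}\le\frac12\sqrt{\chi^2}<0.1$. We conclude as in the last paragraph of Section A2.2. □

### A2.4 Proof of Theorem 4

Use the matrix (A3). With probability tending to one, $\|\mathcal G\|\le2d$. Any $\mathcal S\in\Theta_K$ that fits at least as well as $\Lambda\mathcal C$ then satisfies $\|\mathcal S-\Lambda\mathcal C\|\le4d=o(\Lambda)$.

By Lemma 6, $\mathcal S-\Lambda\mathcal C$ is supported on the fixed set of rows $\bigcup_kI_k$. Its nonzero columns are among the first $K$ and at most $Ks$ others. The improvement in fit is at most the sum of squares of $\mathcal G$ over this support. The maximum of $d$ independent chi-squared variables with fixed degrees of freedom is $(2+o_p(1))\log d$. Hence

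$$
\|\mathcal G\|^2-\mathrm{RSS}_K\le(2+o_p(1))Ks\log d .\tag{A7}
$$

For rank $K+1$, consider

$$
\mathcal S=\sum_{k=0}^K(\Lambda1_{I_k}+g_k)(v_k+g_k'/\Lambda)^\top\in\Theta_{K+1}.
$$

Here $g_k$ has $s/2$ nonzero entries on unused rows for even $k$, and is zero for odd $k$. Each $g_k'$ has $s-2$ nonzero entries outside the first $K$ columns. Then

$$
\mathcal S-\Lambda\mathcal C=\sum_kg_kv_k^\top+\sum_k1_{I_k}g_k'^\top+\Lambda^{-1}\sum_kg_kg_k'^\top .
$$

The matrices $e_iv_k^\top$ (with $i$ unused and $k$ even) and $1_{I_k}e_j^\top$ (with $j>K$) are mutually orthogonal. Choose each $g_k$ and $g_k'$ to fit the largest standardized coefficients of $\mathcal G$ along its own family of these matrices.

Each fitted coefficient improves the fit by $(2+o_p(1))\log d$. The last sum has norm $O_p(\log d/\Lambda)$, so it changes the fit by $o_p(1)$. Since $s\ge16$, the number of fitted coefficients is at least

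$$
Ks/4+(K+1)(s-2)\ge9Ks/8+(s-2).
$$

Subtracting (A7) completes the proof. □

## A3 Proofs of lemmas and corollaries

### A3.1 Proof of Lemma 1

We use three standard results.

- If $V\ge p$, then $V$ real polynomials of degree at most $m$ in $p$ variables have at most $(8emV/p)^p$ sign patterns in $\{-1,0,1\}^V$ (Warren, 1968; in this form, Goldberg and Jerrum, 1995).
- A class of sets with VC dimension $V$ has $\delta$-packing number at most $e(V+1)(2e/\delta)^V$ in $L^1(P)$, for every probability measure $P$ and $0<\delta\le1$ (Haussler, 1995).
- Let a symmetric set of unit vectors have $\delta$-covering numbers at most $(C/\delta)^V$, with $V\ge1$. The supremum of $\langle\mathcal G,\cdot\rangle$ over this set exceeds $C'(\sqrt V+z)$ with probability at most $2e^{-z^2}$. This is Dudley's inequality (Vershynin, 2018, Theorem 8.1.6).

Let $V$ be the VC dimension of the halfspaces $\{\mathcal Z:\langle\mathcal Z,\mathcal A\rangle>0\}$ with $\mathcal A\in\Theta_k$. There are at most $\binom ds^{mk}\le e^{mk\psi}$ choices of supports. For each choice, $\langle\mathcal Z,\mathcal A\rangle$ is a polynomial of degree at most $m$ in $p=mks$ variables. So either $V<p$ or $2^V\le e^{mk\psi}(8emV/p)^p$. In both cases, $V\le C_m'k\psi$.

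Under the standard Gaussian measure, the $L^1$ distance between the halfspaces of unit tensors $\mathcal A$ and $\mathcal A'$ is their angle divided by $\pi$. This is at least $\|\mathcal A-\mathcal A'\|/\pi$. The second result therefore gives the covering bound needed in the third. Take $z^2=4k\psi$, and use $\sum_{k\ge1}2e^{-4k\psi}\le e^{-3\psi}$. □

### A3.2 Proof of Lemma 2

**Stage 1: A commuting extension.** Put $x_0=e_1+\dots+e_{N+2}$. The matrix $G=\mathcal T(x_0)=I_M+\Pi$ is invertible. Let $\mathcal T_\nu=\mathcal S_\nu/\Lambda_\nu$, so that $\mathcal T_\nu\to\mathcal T$, and write $\mathcal T_\nu$ as a sum of $K$ terms.

After changing $\mathcal S_\nu$ by $o(1)$ and rescaling factors, we may assume that every first factor has inner product one with $x_0$. Then

$$
\mathcal T_\nu(x)=P_\nu Z_\nu(x)Q_\nu^\top ,
$$

where $P_\nu,Q_\nu\in\mathbb R^{M\times K}$, the matrix $Z_\nu(x)$ is diagonal and linear in $x$, and $Z_\nu(x_0)=I_K$.

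For large $\nu$, the matrix $G_\nu=\mathcal T_\nu(x_0)$ is invertible. The columns of $Q_\nu^\top G_\nu^{-1}$, followed by any basis of the $r$-dimensional space $\ker P_\nu$, form a basis of $\mathbb R^K$. In this basis $Z_\nu(x)$ becomes

$$
\widehat Z_\nu(x)=\begin{pmatrix}X_\nu(x)&V_\nu(x)\\W_\nu(x)&J_\nu(x)\end{pmatrix},\qquad X_\nu(x)=\mathcal T_\nu(x)G_\nu^{-1}.
$$

These matrices commute. Comparing the upper blocks of their products gives

$$
X_\nu(x)X_\nu(y)-X_\nu(y)X_\nu(x)=V_\nu(y)W_\nu(x)-V_\nu(x)W_\nu(y),\tag{A8}
$$

$$
X_\nu(x)V_\nu(y)-X_\nu(y)V_\nu(x)=V_\nu(y)J_\nu(x)-V_\nu(x)J_\nu(y).\tag{A9}
$$

We apply the same construction to (A1), and write the resulting matrices without a subscript. Here

$$
P=Q=\begin{pmatrix}I_N&U&0\\0&0&I_\ell\end{pmatrix},\qquad
Z(x)=\operatorname{diag}(x_1,\dots,x_N)\oplus x_{N+1}I_r\oplus x_{N+2}I_\ell .
$$

As a basis of $\ker P$, take the columns of $(-U^\top,I_r,0)^\top$. Direct multiplication gives

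$$
V(x)=\begin{pmatrix}D_xU\\0\end{pmatrix},\qquad W(x)=\tfrac12V(x)^\top G^{-1},\qquad D_x=\operatorname{diag}(x_{N+1}-x_j)_{j\le N}.
$$

Call $(x,y)$ *regular* if $[V(x),V(y)]$ has rank $2r$. For a regular pair, (A8) and the formula for $W$ show that the commutator of $X(x)$ and $X(y)$ has rank $2r$.

**Stage 2: An intersection of ranges.** We claim that, when $D_x$ is invertible,

$$
\bigcap_{y:\ (x,y)\text{ regular}}\operatorname{range}[V(x),V(y)]=\operatorname{range}V(x).\tag{A10}
$$

The matrix $D_y$ ranges over all diagonal matrices. After multiplying by $D_x^{-1}$, it suffices to treat $D_x=I_N$.

Let $\varphi$ be a polynomial of degree exactly $r$ with no root in $\{1,\dots,N\}$, and take $D_y=\operatorname{diag}(1/\varphi(j))$. By polynomial division, the range of $[U,D_yU]$ consists of the evaluations of $\phi/\varphi$ with $\deg\phi\le2r-1$. This space has dimension $2r$, so the pair is regular.

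By Lagrange interpolation at the $2r+1$ nodes, a vector $w$ lies in this space exactly when

$$
\sum_{j=1}^N\frac{w_j\varphi(j)}{\prod_{i\ne j}(j-i)}=0 .
$$

The admissible $\varphi$ span all polynomials of degree at most $r$, so they impose $r+1$ independent conditions. The intersection in (A10) therefore has dimension at most $r$. It contains the range of $V(x)$, and the claim follows.

In particular, regular pairs exist. Suppose $\mathcal T$ were a limit of tensors of CP rank at most $K-1$. Stage 1, applied to them with $r-1$ in place of $r$, would bound the rank of every commutator by $2r-2$. This bound passes to the limit and fails at a regular pair. This proves part (a).

**Stage 3: The extensions converge.** Let $(x,y)$ be regular. The left side of (A8) has rank at most $2r$ and converges to a matrix of rank $2r$. So for large $\nu$ it has rank $2r$, and its range equals $\operatorname{range}[V_\nu(x),V_\nu(y)]$. These ranges converge to $\operatorname{range}[V(x),V(y)]$.

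Suppose $D_x$ is invertible. Then $V_\nu(x)$ has rank $r$ for large $\nu$, and every limit point of its range lies in the intersection (A10). Thus

$$
\operatorname{range}V_\nu(x)\to\operatorname{range}V(x).
$$

Let $\bar V_\nu(x)$ be obtained by projecting the columns of $V(x)$ orthogonally onto the range of $V_\nu(x)$. For large $\nu$, its columns form a basis of that range, and $\bar V_\nu(x)\to V(x)$.

Now fix $x=e_{N+1}$, and choose the basis of $\ker P_\nu$ so that $V_\nu(x)=\bar V_\nu(x)$. Take any $y$ such that $(x,y)$ is regular and both $D_y$ and $D_{x+y}$ are invertible. Write $V_\nu(y)=\bar V_\nu(y)R_\nu$ and $V_\nu(x+y)=\bar V_\nu(x+y)R_\nu'$. By linearity,

$$
\bar V_\nu(x)=\bar V_\nu(x+y)R_\nu'-\bar V_\nu(y)R_\nu .
$$

The matrix $[V(x+y),V(y)]$ has full column rank, so $R_\nu\to I_r$ and $R_\nu'\to I_r$. Hence $V_\nu(y)\to V(y)$.

Since $[V(x),V(y)]$ has full column rank, (A8) now gives $W_\nu(y)\to W(y)$, and (A9) gives $J_\nu(y)\to J(y)$. The admissible $y$ form a nonempty Zariski-open set, so they span $\mathbb R^d$. By linearity,

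$$
\widehat Z_\nu(y)\to\widehat Z(y)\qquad\text{for every }y\in\mathbb R^d .\tag{A11}
$$

**Stage 4: The unused slices.** Suppose a matrix $\Gamma$ commutes with every $\widehat Z(y)$. In the original basis, it commutes with every $Z(y)$. It therefore has the form $D\oplus S\oplus A$ in that basis, with $D$ diagonal, $S\in\mathbb R^{r\times r}$ and $A\in\mathbb R^{\ell\times\ell}$. Its upper left $M\times M$ block $\Gamma_{11}$ satisfies

$$
\Gamma_{11}G=P(D\oplus S\oplus A)Q^\top=(D+USU^\top)\oplus A .\tag{A12}
$$

If this matrix vanishes, the columns of $D$ lie in the range of $U$. That range contains no nonzero multiple of a coordinate vector, because a nonzero polynomial of degree less than $r$ cannot have $2r$ roots. Hence $D=0$, and then $\Gamma=0$.

For unused $i$, put $\Gamma_\nu^i=\Lambda_\nu\widehat Z_\nu(e_i)$. This matrix commutes with every $\widehat Z_\nu(y)$, and

$$
(\Gamma_\nu^i)_{11}G_\nu=\mathcal S_\nu(e_i)\to\mathcal H'(e_i).
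$$

The sequence $\Gamma_\nu^i$ is bounded. Otherwise a normalized subsequence would converge to a nonzero $\Gamma$ with $\Gamma_{11}=0$. By (A11), this $\Gamma$ would commute with every $\widehat Z(y)$, which we have just excluded.

Pass to a subsequence along which $\Gamma_\nu^i\to\Gamma^i$ for all unused $i$. Then (A12) gives the asserted form of $\mathcal H'(e_i)$.

It remains to bound the span of the $A_i$. Let $E_\nu$ be the spectral projection of $\widehat Z_\nu(e_{N+2})$ for its eigenvalues within $1/2$ of $1$. By (A11) and the contour integral formula for spectral projections, $E_\nu\to E=\widehat Z(e_{N+2})$. So $E_\nu$ has rank $\ell$ for large $\nu$.

In the basis where all the $Z_\nu(y)$ are diagonal, the matrices $E_\nu\Gamma_\nu^i$ are diagonal and supported on the same $\ell$ positions. They span at most $\ell$ dimensions, and so do their limits $E\Gamma^i$. In the original basis for $\mathcal T$, these limits are $0\oplus0\oplus A_i$. □

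### A3.3 Proof of Lemma 3

The matrices $p_k=\tilde u_k\tilde v_k^\top$ satisfy $p_kp_l=1(k=l)p_k$ and $\Pi'p_k=p_k\Pi'=p_k$. So $\Pi'-\sum_kp_k$ is idempotent, and its rank equals its trace $\ell'-f$. The tensor in question equals

$$
\sum_{k=1}^f(w+h_k)\circ p_k+w\circ\Big(\Pi'-\sum_{k=1}^fp_k\Big).\qquad\square
$$

### A3.4 Proof of Lemma 4

We first treat one component, $\xi=\mu\,h\circ u\circ v$. It has dimension $D=abq^2$, covariance $\tau I_D$ with $\tau=\mu^2/(bq^2)$, and constant squared norm $D\tau$. For an independent copy $\xi'$, the overlap $S=\langle\xi,\xi'\rangle$ is symmetric, with $\mathbb ES^2=D\tau^2$.

Let $\chi^2$ be the divergence of the law of $\xi+\mathcal G$ from $N(0,(1+\tau)I_D)$. Gaussian integration gives

$$
1+\chi^2=\Big(1+\frac{\tau^2}{1+2\tau}\Big)^{D/2}\exp\Big(-\frac{D\tau^2}{1+2\tau}\Big)\ \mathbb E\cosh\Big(\frac{1+\tau}{1+2\tau}S\Big).
$$

Put $g(z)=\cosh z-1-z^2/2$. Apply $1+z\le e^z$ to the first and last factors. The quadratic terms cancel up to $D\tau^4/(2(1+2\tau)^2)$, so

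$$
\log(1+\chi^2)\le D\tau^4/2+\mathbb Eg(S).\tag{A13}
$$

Write $S=\alpha Z$, where $Z=t\langle h,h'\rangle$ and $\alpha=\theta\langle u,u'\rangle\langle v,v'\rangle$ are independent. For $|z|\le1$, we have $\cosh(zt)-1\le z^2(\cosh t-1)$. Therefore

$$
\mathbb E\cosh(zZ)=\Big(1+\frac{\cosh(zt)-1}{b}\Big)^a\le e^{qz^2}.\tag{A14}
$$

In particular, $\mathbb EZ^2\le2q$. This gives $D\tau^2=\mathbb ES^2\le2\theta^2/q$, and hence $D\tau^4/2\le2\theta^4/q^2$.

Condition on $\alpha$, and put $y=q\alpha^2$. If $y\le1$, the power series of $g$ gives $g(\alpha Z)\le y^2g(Z/\sqrt q)$. Its expectation is at most $ey^2$ by (A14). If $y>1$, (A14) bounds the expectation of $g(\alpha Z)$ by $e^y$. In both cases, the expectation is at most $ey^2e^y$.

The even moments of $\sqrt q\langle u,u'\rangle$ are bounded by those of a standard Gaussian variable $\gamma$. Also $|\langle v,v'\rangle|\le1$ and $\mathbb E\langle v,v'\rangle^4\le3/q^2$. Since $\mathbb E[\gamma^4e^{\gamma^2/4}]<17$,

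$$
\mathbb Eg(S)\le e\,\theta^4\cdot17\cdot\frac3{q^2}\le\frac{140\theta^4}{q^2}.
$$

The right side of (A13) is thus at most $142\theta^4/q^2\le1$. It follows that $\chi^2\le284\theta^4/q^2$ and $\mathrm{TV}\le9\theta^2/q$.

For $f$ components, replace them one at a time by independent $N(0,\tau I_D)$ vectors. Adding the other independent summands cannot increase total variation, so each replacement costs at most $9\theta^2/q$. □

### A3.7 Proof of Lemma 5

View $\mathcal H$ as an $ab\times q^2$ matrix $H$, and put $\omega=a\mu^2$. Independence and sign symmetry give

$$
\mathbb E\|H\|^2=f\omega,\qquad
\operatorname{Var}\|H\|^2\le\frac{2f^2\omega^2}{q^2},\qquad
\mathbb E\|HP_{\mathbb D}\|^2\le\frac{f\omega N}{q^2},
$$

where $P_{\mathbb D}$ is the orthogonal projection onto $\mathbb D$.

In the expansion of $\mathbb E\operatorname{tr}(HH^\top HH^\top)$, only terms whose four component indices pair up survive. The terms with all indices equal contribute $f\omega^2$. The three other pairings contribute at most $f^2\omega^2/(ab)$, $f^2\omega^2/q^2$ and $f^2\omega^2/q^2$. Hence $\mathbb E\|HH^\top\|^2\le3f\omega^2$.

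By the Chebyshev and Markov inequalities, with the stated probability,

$$
\|H\|^2\ge\tfrac78f\omega,\qquad \|HP_{\mathbb D}\|^2\le\tfrac18f\omega,\qquad \|HH^\top\|\le10\omega\sqrt f .
$$

Write $\mathbb D+\mathbb A$ as the orthogonal sum of $\mathbb D$ and a space of dimension at most $\ell$. The squared norm captured by the latter is at most the sum of the $\ell$ largest eigenvalues of $HH^\top$. This sum is at most $\sqrt\ell\,\|HH^\top\|\le f\omega/4$. The squared residual is therefore at least $f\omega/2$. □

### A3.8 Proof of Lemma 6

Let a superscript $\flat$ denote restriction to the rows $\bigcup_kI_k$ and the first $K$ columns. A vector in the range of $\mathcal C^\flat$ is constant on each $I_k$, and these constants sum to zero. If the vector is nonzero, it has at least $s$ nonzero entries.

So $\mathcal C^\flat$ keeps full column rank after deletion of any $s-1$ rows. This is a finite collection of open conditions, and it holds for $\mathcal S^\flat$ when $\delta$ is small.

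Write $\mathcal S=\sum_{k\le K}b_kc_k^\top$ with $s$-sparse factors. Since $\mathcal S^\flat$ has rank $K$, the vectors $b_k^\flat$ form a basis of its range. Each of them has at least $s$ nonzero entries. Thus every $b_k$ vanishes on the unused rows. □

### A3.9 Proof of Corollary 1

Theorem 1 gives $\rho_K^2\le6\lambda(K+1)/n$. In the first regime, the logarithm in Theorem 2 is at least $\epsilon\log d$. In the second, it is at least $\log(1+\sqrt{\epsilon d/s})$. In the third, the logarithm in Theorem 3 is at least $\frac\epsilon2\log d$. Each of these is at least $\log(ed/s)$ times a constant depending only on $\epsilon$. □
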